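\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{algo}{Algorithm}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=3pt}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Image}{Im}

\title{\bfseries A short convergence proof for the Bregman proximal linearized ADMM in fractional programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

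\begin{abstract}
Liu, Chen, Dao, Shao and Jian recently introduced a Bregman proximal linearized ADMM for fractional programs with nonlinear coupling constraints. They proved that its cluster points are lifted critical points, and that the whole sequence converges, with rates, under the Kurdyka--{\L}ojasiewicz (KL) property or a H\"olderian value proximity error bound. We give a short proof of all these results, with the same Lyapunov function and over the whole parameter range. The nonsmooth part of the Lyapunov function is a product of two factors, and each iteration supplies a smooth minorant of each factor. One minorant yields descent, and the ordinary product rule applied to both yields the subgradient bound. The proof needs neither convexity of the numerator nor regularity of the constraint set.
\end{abstract}

\noindent{\bf Keywords:} ADMM, fractional programming, smooth minorant, KL property, error bound.

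\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C32, 90C26, 49M27, 65K05.

\section{Introduction}

This paper concerns the fractional program
\begin{equation}\label{eq:problem}
\min\Bigl\{f(u)+\frac{h(x)}{g(x)}:\ F(x)=Mu,\ x\in\mathcal S,\ u\in\mathbb R^m\Bigr\}.
\end{equation}
Here $\mathcal S\subseteq\mathbb R^n$ is closed, $f:\mathbb R^m\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^q$ are smooth, and $M\in\mathbb R^{q\times m}$ is injective. Both $h$ and $g$ may be nonsmooth, $g$ is convex, and $h\ge0$, $g>0$ on $\mathcal S$. Liu et al.~\cite{Liu} designed a Bregman proximal linearized alternating direction method of multipliers (BPLADMM) for \eqref{eq:problem}. Our aim is a simpler proof of their convergence theorems.

\begin{example}\label{ex}
Take $f=\frac12\|\cdot\|_2^2$, $M=I$, $h=\|\cdot\|_1$ and $g=\|\cdot\|_2$. Then \eqref{eq:problem} is nonlinear least squares with an $\ell_1/\ell_2$ penalty. One possible constraint set consists of the vectors with $\|x\|_2\ge1$ and at most $s$ nonzero entries. For $1<s<n$ it is closed but not regular, a case that our proof also covers.
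\end{example}

\subsection{Related work}

Zhou et al.~\cite{Zhou} wrote $h/g$ as $\max_c\{2ch-c^2hg\}$ and dualized $g$. They obtained a proximal method, for problems without coupling constraints, that allows a nonconvex numerator. Nonlinear constraints without a ratio were treated by Cohen et al.~\cite{Cohen}, by El Bourkhissi and Necoara~\cite{EN}, and by Zhu et al.~\cite{Zhu}, to whom the H\"olderian value proximity error bound (HVP-EB) is due. Bo\c t and Nguyen~\cite{BN} analyzed nonconvex ADMM with multiplier steps in $(0,2)$. BPLADMM combines these lines of work.

The passage from descent and a subgradient bound to convergence under the KL property is classical \cite{AB,ABS,BST}. Superlinear rates for exponents below $1/2$ appear in Qian and Pan~\cite{QP} and Bento et al.~\cite{Bento}.

\subsection{Motivation}

The only analysis of BPLADMM known to us is that of \cite{Liu}. Its main obstacle is a product of two nonsmooth factors in the Lyapunov function. This product is handled through a special subdifferential product rule from \cite{Zhou}, sum rules for regular functions, six blockwise estimates, and a lemma transferring criticality back to \eqref{eq:problem}; see \cite[Lemmas 2.5, 3.1 and 3.12]{Liu}. Convergence of the whole sequence is then proved twice. The KL case invokes results of \cite{AB,BDL,Bento}, and the HVP-EB case uses an induction that traps the iterates in a ball \cite[Lemma 3.17]{Liu}. All of these steps can be avoided.

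\subsection{Contributions}

We prove Theorems 3.13, 3.14 and 3.18 of \cite{Liu} in full, under weaker hypotheses. There are two simplifications.
\begin{enumerate}
\item We never differentiate the nonsmooth product. The $x$-subproblem gives a smooth minorant of one factor, and the Fenchel--Young inequality gives a polynomial minorant of the other. Their product touches the nonsmooth product from below at the new iterate (Lemma~\ref{lem:touch}), so its gradient is a subgradient. The same lemma reduces descent in $x$ to a sum of three one-line inequalities.
\item The KL property and the HVP-EB condition are fed into a single lemma on sequences, proved in full below. It needs no trapping induction, and it gives the sublinear rate without the usual case distinction on the ratio of successive values (compare \cite[Theorem 2]{Bento}).
\end{enumerate}
The algorithm and the Lyapunov function are those of \cite{Liu}. Our multiplier estimate is that of \cite{BN,Liu} with its two cases merged, and the telescoping and covering arguments are those of \cite{ABS,BST}. The main proof imports only elementary convex analysis and one textbook sum rule. The latter is used once, to put the limiting optimality condition in the form used in \cite{Liu}.

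\subsection{Organization}

Section~\ref{sec:pre} contains the definitions and the lemma on sequences. Section~\ref{sec:main} recalls BPLADMM and proves the three theorems. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Vector norms are Euclidean, $\delta_{\mathcal S}$ is the indicator function of $\mathcal S$, and $D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$ is the Bregman distance. The conjugate of the convex function $g$ satisfies the Fenchel--Young inequality $g^*(y)\ge\langle x,y\rangle-g(x)$, with equality if $y\in\partial g(x)$.

Let $\Psi$ be an extended-real-valued function that is finite at $\bar x$. The Fr\'echet subdifferential $\widehat\partial\Psi(\bar x)$ consists of all $v$ with $\Psi(x)\ge\Psi(\bar x)+\langle v,x-\bar x\rangle+o(\|x-\bar x\|)$. The limiting subdifferential $\partial\Psi(\bar x)$ consists of all limits of $v_j\in\widehat\partial\Psi(x_j)$ with $x_j\to\bar x$ and $\Psi(x_j)\to\Psi(\bar x)$.

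A differentiable function $\chi$ \emph{touches $\Psi$ from below} at $\bar x$ if $\chi\le\Psi$ near $\bar x$ and $\chi(\bar x)=\Psi(\bar x)$. In that case $\nabla\chi(\bar x)\in\widehat\partial\Psi(\bar x)$, directly from the definition; this is the easy half of \cite[Proposition 8.5]{RW}. The sum rule we need is \cite[Exercise 10.10]{RW}: if $\mathcal S$ is closed and $h$ is Lipschitz near $\bar x\in\mathcal S$, then
\begin{equation}\label{eq:sum}
\partial(h+\delta_{\mathcal S})(\bar x)\subseteq\partial h(\bar x)+\partial\delta_{\mathcal S}(\bar x).
\end{equation}

\begin{definition}[{\cite[Definition 2.3]{Liu}}]
A triple $(x^*,u^*,\lambda^*)$ is a \emph{lifted critical point} of \eqref{eq:problem} if $F(x^*)=Mu^*$, $\nabla f(u^*)=M^\top\lambda^*$, and
\begin{equation}\label{eq:lifted}
0\in\partial\delta_{\mathcal S}(x^*)+\frac{g(x^*)\partial h(x^*)-h(x^*)\partial g(x^*)}{g(x^*)^2}+\nabla F(x^*)^\top\lambda^*.
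\end{equation}
\end{definition}

\begin{definition}[KL property]
For $\nu\in(0,+\infty]$, let $\Phi_\nu$ be the class of continuous concave functions $\varphi$ on $[0,\nu)$ that vanish at $0$ and are $C^1$ with $\varphi'>0$ on $(0,\nu)$. The function $\Psi$ has the \emph{KL property} at $\bar x$ if, for some $\nu$, some $\varphi\in\Phi_\nu$ and some open set $U\ni\bar x$,
\[
\varphi'(\Psi(x)-\Psi(\bar x))\dist(0,\partial\Psi(x))\ge1
\quad\text{whenever }x\in U\text{ and }0<\Psi(x)-\Psi(\bar x)<\nu.
\]
It has \emph{exponent} $\theta\in[0,1)$ there if $\varphi$ can be taken to be a multiple of $t^{1-\theta}$.
\end{definition}

\begin{lemma}\label{lem:seq}
Let $\{z_k\}$ be a sequence in a Euclidean space, and put $d_k:=\|z_k-z_{k-1}\|$. Let $\mu>0$ and $\varepsilon_k\downarrow0$ satisfy $\mu d_{k+1}^2\le\varepsilon_k-\varepsilon_{k+1}$ for $k\ge1$. Suppose that, for some $\varphi\in\Phi_\nu$,
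\begin{equation}\label{eq:step}
\varphi'(\varepsilon_k)\,d_k\ge1\quad\text{for all large $k$ with }\varepsilon_k>0.
\end{equation}
Then $\sum_kd_k<+\infty$, so $\{z_k\}$ has a limit $z^*$. If $\varphi'(t)=\kappa t^{-\theta}$ with $\kappa>0$ and $\theta\in[0,1)$, the following hold for large $k$, where $\beta:=\mu/\kappa^2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\theta=0$, then $\varepsilon_k=0$ and $z_k=z^*$.
\item If $\theta\in(0,\frac12)$, then $\varepsilon_k\le(\varepsilon_{k-1}/\beta)^{1/(2\theta)}$ and $\|z_k-z^*\|=O(\sqrt{\varepsilon_k})$. Thus $\{\varepsilon_k\}$ converges $Q$-superlinearly and $\{z_k\}$ converges $R$-superlinearly.
\item If $\theta=\frac12$, then $\varepsilon_k\le\varepsilon_{k-1}/(1+\beta)$ and $\|z_k-z^*\|=O(\sqrt{\varepsilon_k})$. Thus $\{\varepsilon_k\}$ converges $Q$-linearly and $\{z_k\}$ converges $R$-linearly.
\item If $\theta\in(\frac12,1)$, then $\varepsilon_k=O(k^{-1/(2\theta-1)})$ and $\|z_k-z^*\|=O(k^{-(1-\theta)/(2\theta-1)})$.
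\end{enumerate}
\end{lemma}

\begin{proof}
If some $\varepsilon_k$ vanishes, both sequences are eventually constant and there is nothing to prove. Otherwise, \eqref{eq:step} and concavity give, for large $k$,
\[
\mu d_{k+1}^2\le d_k\varphi'(\varepsilon_k)(\varepsilon_k-\varepsilon_{k+1})\le d_k\bigl(\varphi(\varepsilon_k)-\varphi(\varepsilon_{k+1})\bigr).
\]
Since $2\sqrt{ab}\le a+b$, it follows that $d_{k+1}\le V_k-V_{k+1}$ with $V_k:=d_k+\varphi(\varepsilon_k)/\mu\ge0$. Hence $\sum_kd_k<+\infty$ and
\[
\|z_k-z^*\|\le d_{k+1}+V_{k+1}\le2\sqrt{\varepsilon_k/\mu}+\varphi(\varepsilon_k)/\mu.
\]
If $\varphi'(t)=\kappa t^{-\theta}$, the right side is $O(\varepsilon_k^{\min\{1/2,\,1-\theta\}})$, and \eqref{eq:step} gives
\[
\varepsilon_{k-1}\ge\varepsilon_k+\mu d_k^2\ge\varepsilon_k+\beta\varepsilon_k^{2\theta}.
\]
For $\theta=0$ this contradicts $\varepsilon_k\to0$, which proves (a). It also gives (b) and (c) at once. For (d), put $p:=2\theta-1$ and $t_k:=\varepsilon_k^p\to0$. Then $t_{k-1}\ge t_k(1+\beta t_k)^p$, so
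\[
\frac1{t_k}-\frac1{t_{k-1}}\ge\frac{1-(1+\beta t_k)^{-p}}{t_k}\longrightarrow p\beta>0.
\]
Summing gives $t_k=O(1/k)$, and (d) follows.
\end{proof}

\section{BPLADMM and convergence analysis}\label{sec:main}

Fix $\rho>0$. For $z=(x,u,\lambda)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^q$, put
\[
\psi(z):=\langle\lambda,F(x)-Mu\rangle+\frac\rho2\|F(x)-Mu\|^2,\qquad\Lambda(z):=f(u)+\psi(z).
\]
We also write $w:=h/g^2$ on $\mathcal S$.

\subsection{The algorithm and its assumptions}

\begin{algo}[BPLADMM \cite{Liu}]
Fix $r\in(0,2)$ and $\tau$-strongly convex functions $\phi_k$ with $L_{\nabla\phi}$-Lipschitz gradients. Start from $z_0$ with $x_0\in\mathcal S$ and $\lambda_0\in\Image M$. Given $z_k=(x_k,u_k,\lambda_k)$, set $c_k:=1/g(x_k)$ and pick $y_k\in\partial g(x_k)$. Let $\widetilde\psi_k(x)$ be $\psi(x,u_k,\lambda_k)$ with $F(x)$ replaced by $\ell_k(x):=F(x_k)+\nabla F(x_k)(x-x_k)$, and let
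\[
Q_k(x):=-w(x_k)\langle y_k,x-x_k\rangle+\widetilde\psi_k(x)+D_{\phi_k}(x,x_k).
\]
The next iterate is given by
\begin{align}
x_{k+1}&\in\operatorname*{arg\,min}_{x\in\mathcal S}\{c_kh(x)+Q_k(x)\},\label{eq:x}\\
u_{k+1}&=\operatorname*{arg\,min}_{u\in\mathbb R^m}\Lambda(x_{k+1},u,\lambda_k),\label{eq:u}\\
\lambda_{k+1}&=\lambda_k+r\rho\,(F(x_{k+1})-Mu_{k+1}).\label{eq:lam}
\end{align}
\end{algo}

The next three assumptions are in force for the rest of the paper.

\begin{assumption}\label{ass:data}
\leavevmode
\begin{enumerate}
\item $\mathcal S$ is nonempty and closed, and $\nabla f$, $\nabla F$ are Lipschitz with constants $L_{\nabla f}$, $L_{\nabla F}$.
\item $h,g:\mathbb R^n\to(-\infty,+\infty]$ are Lipschitz on an open set containing $\mathcal S$, with constants $L_h$, $L_g$. Moreover, $g$ is convex, and $h\ge0$, $g>0$ on $\mathcal S$.
\item The least eigenvalue $\sigma$ of $M^\top M$ is positive, and $F(\mathcal S)\subseteq\Image M$.
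\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:bdd}
$\sup_k\|z_k\|<+\infty$.
\end{assumption}

It follows that $\|y_k\|\le L_g$, and that $h$, $g$, $1/g$ and $w$ are bounded and Lipschitz on the closure of $\{x_k\}_{k\ge1}$, a compact subset of $\mathcal S$. Let $L_w$ be the least Lipschitz constant of $w$ on that set. With $\alpha:=|1-r|<1$, define
\[
B:=\sup_{k\ge1}\|\lambda_k+\rho(F(x_{k+1})-Mu_k)\|,\qquad
C_1:=\frac{rL_{\nabla f}^2}{(1-\alpha)^2\rho\sigma},\qquad
C_2:=\frac{\alpha}{(1-\alpha)r\rho\sigma}.
\]

\begin{assumption}\label{ass:par}
The constants $T_1:=\frac12(\tau-2L_wL_g-L_{\nabla F}B)$ and $T_2:=\frac12(\rho\sigma-L_{\nabla f}-4C_1)$ are positive.
\end{assumption}

\begin{remark}
These hypotheses follow from Assumptions 3.2, 3.3 and 3.8 of \cite{Liu}, which also require $h$ to be convex and $\mathcal S$ to be regular. Indeed, $1-\alpha=\min\{r,2-r\}$, so $C_1$ and $C_2$ are the constants of \cite{Liu}. Solving $T_2>0$ for $\rho$ gives exactly their condition
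\[
\rho>\frac{L_{\nabla f}}{2\sigma}\Bigl(1+\sqrt{1+16r/(1-\alpha)^2}\Bigr).
\]
Their other condition is $\tau>2L_{h/g^2}L_g+L_\psi$, where $L_{h/g^2}\ge L_w$. By its definition in \cite[Lemma 3.5]{Liu}, $L_\psi$ is at least the supremum of $L_{\nabla F}\|\lambda+\rho(F(x)-Mu)\|$ over a product of three sets containing the $x_k$, the $u_k$ and the $\lambda_k$, $k\ge1$. Hence $L_\psi\ge L_{\nabla F}B$ and $T_1>0$.
\end{remark}

The Lyapunov function of \cite{Liu} depends on $Z=(x,u,\lambda,c,y,\bar\lambda)$. It is
\[
P(Z):=h(x)\bigl[2c+c^2(g^*(y)-\langle x,y\rangle)\bigr]+G(Z),\qquad
G(Z):=\Lambda(z)+2C_2\|M^\top(\lambda-\bar\lambda)\|^2,
\]
if $x\in\mathcal S$ and $y\in\dom g^*$, and $P(Z):=+\infty$ otherwise. Note that $\nabla G$ is Lipschitz on bounded sets. For $k\ge1$, set
\[
Z_k:=(z_k,c_k,y_{k-1},\lambda_{k-1}),\qquad P_k:=P(Z_k),\qquad d_k:=\|z_k-z_{k-1}\|.
\]
The sequence $\{Z_k\}$ is bounded. Let $\Omega$ be its set of cluster points.

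\subsection{Preliminary convergence results}

The proof rests on the two smooth functions
\[
H_k(x):=h(x_{k+1})+\frac{Q_k(x_{k+1})-Q_k(x)}{c_k},\qquad
A_k(Z):=2c-c^2\bigl(g(x_k)+\langle y,x-x_k\rangle\bigr).
\]
They replace the two nonsmooth factors in $P$.

\begin{lemma}[Two minorants]\label{lem:touch}
For every $k\ge0$:
\begin{enumerate}
\item $c_{k+1}\le A_k(Z_{k+1})\le c_k-c_{k+1}^2\langle y_k,x_{k+1}-x_k\rangle$;
\item $H_k$ touches $h+\delta_{\mathcal S}$ from below at $x_{k+1}$;
\item $H_kA_k+G$ touches $P$ from below at $Z_{k+1}$. In particular,
\begin{equation}\label{eq:value}
P_{k+1}=h(x_{k+1})A_k(Z_{k+1})+G(Z_{k+1}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound in (i) holds because $g(x_k)+\langle y_k,x_{k+1}-x_k\rangle\le g(x_{k+1})=1/c_{k+1}$. The upper bound holds because $2c_{k+1}-c_{k+1}^2/c_k\le c_k$. Part (ii) is immediate from \eqref{eq:x}.

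By the Fenchel--Young inequality at $x_k$, the bracket in $P$ is at least $A_k(Z)$, with equality when $y=y_k$. This gives \eqref{eq:value}. By (i), $A_k>0$ near $Z_{k+1}$. At points of $\dom P$ near $Z_{k+1}$, we therefore have $P\ge hA_k+G\ge H_kA_k+G$, using first $h\ge0$ and then (ii).
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
With $\mu:=\min\{T_1,T_2,1/(r\rho)\}>0$, we have $\mu d_{k+1}^2\le P_k-P_{k+1}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Write $(\Delta x,\Delta u,\Delta\lambda):=z_{k+1}-z_k$. By \eqref{eq:value},
\[
P_k=R_k+\Lambda(z_k)+2C_2e_k^2,\qquad R_k:=h(x_k)A_{k-1}(Z_k),\quad e_k:=\|M^\top(\lambda_k-\lambda_{k-1})\|.
\]
For the $x$-step we have
\begin{align*}
R_{k+1}-R_k&\le c_k\bigl(h(x_{k+1})-h(x_k)\bigr)-w(x_{k+1})\langle y_k,\Delta x\rangle,\\
\widetilde\psi_k(x_{k+1})-\psi(z_k)&\le c_k\bigl(h(x_k)-h(x_{k+1})\bigr)+w(x_k)\langle y_k,\Delta x\rangle-\tfrac\tau2\|\Delta x\|^2,\\
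\psi(x_{k+1},u_k,\lambda_k)-\widetilde\psi_k(x_{k+1})&\le B\|F(x_{k+1})-\ell_k(x_{k+1})\|\le\tfrac12L_{\nabla F}B\|\Delta x\|^2.
\end{align*}
The first line is Lemma~\ref{lem:touch}(i), used at $k$ and $k-1$. The second compares $x_{k+1}$ with $x_k$ in \eqref{eq:x}. The third is the gradient inequality at $F(x_{k+1})$ for the convex function $v\mapsto\langle\lambda_k,v\rangle+\frac\rho2\|v-Mu_k\|^2$, as in the analysis of prox-linear methods \cite{DP}. Adding the three lines gives
\begin{equation}\label{eq:dx}
R_{k+1}-R_k+\Lambda(x_{k+1},u_k,\lambda_k)-\Lambda(z_k)\le-T_1\|\Delta x\|^2.
\end{equation}

The function minimized in \eqref{eq:u} is $(\rho\sigma-L_{\nabla f})$-strongly convex, and \eqref{eq:lam} raises $\Lambda$ by $\|\Delta\lambda\|^2/(r\rho)$. Hence
\begin{equation}\label{eq:du}
\Lambda(z_{k+1})-\Lambda(x_{k+1},u_k,\lambda_k)\le-\frac{\rho\sigma-L_{\nabla f}}2\|\Delta u\|^2+\frac{\|\Delta\lambda\|^2}{r\rho}.
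\end{equation}

By \eqref{eq:lam}, optimality in \eqref{eq:u} reads $M^\top\lambda_{k+1}=(1-r)M^\top\lambda_k+r\nabla f(u_{k+1})$. Subtracting the same identity at $k-1$ gives $e_{k+1}\le\alpha e_k+rL_{\nabla f}\|\Delta u\|$. Also $\sigma\|\Delta\lambda\|^2\le e_{k+1}^2$, since $\Delta\lambda\in\Image M$. By convexity of the square,
\[
\alpha e_{k+1}^2+(1-\alpha)\sigma\|\Delta\lambda\|^2\le e_{k+1}^2\le\alpha e_k^2+\frac{r^2L_{\nabla f}^2}{1-\alpha}\|\Delta u\|^2.
\]
Dividing by $(1-\alpha)r\rho\sigma$, we get
\begin{equation}\label{eq:dl}
C_2(e_{k+1}^2-e_k^2)\le C_1\|\Delta u\|^2-\frac{\|\Delta\lambda\|^2}{r\rho}.
\end{equation}
The sum of \eqref{eq:dx}, \eqref{eq:du} and twice \eqref{eq:dl} is
\[
P_{k+1}-P_k\le-T_1\|\Delta x\|^2-T_2\|\Delta u\|^2-\|\Delta\lambda\|^2/(r\rho).\qedhere
\]
\end{proof}

By Lemma~\ref{lem:touch}(ii) and (iii), two ordinary gradients are subgradients:
\[
v_k:=\nabla H_k(x_{k+1})\in\widehat\partial(h+\delta_{\mathcal S})(x_{k+1}),\qquad
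D_{k+1}:=\nabla(H_kA_k+G)(Z_{k+1})\in\widehat\partial P(Z_{k+1}).
\]
Below, $(a,0)$ is the vector in $Z$-space whose $x$-block is $a$ and whose other blocks vanish. Constants in $O(\cdot)$ do not depend on $k$.

\begin{lemma}[Subgradient bound]\label{lem:grad}
There is $T>0$ such that $\|D_{k+1}\|\le Td_{k+1}$ for all $k\ge1$. Moreover,
\begin{align}
\nabla G(Z_{k+1})&=(\nabla_x\psi(z_k),0)+O(d_{k+1}),\label{eq:G}\\
c_kv_k&=w(x_k)y_k-\nabla_x\psi(z_k)+O(d_{k+1}).\label{eq:v}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:u} and \eqref{eq:lam}, $\nabla_u\Lambda(z_{k+1})=-M^\top\Delta\lambda$ and $\nabla_\lambda\Lambda(z_{k+1})=\Delta\lambda/(r\rho)$. The gradient of $G-\Lambda$ at $Z_{k+1}$ is also linear in $\Delta\lambda$. Since $\nabla_x\psi$ is Lipschitz on bounded sets, \eqref{eq:G} follows.

The gradient $\nabla Q_k$ has Lipschitz constant $L_{\nabla\phi}+\rho\|\nabla F(x_k)\|^2$, which is bounded in $k$. Hence $c_kv_k=-\nabla Q_k(x_{k+1})=-\nabla Q_k(x_k)+O(d_{k+1})$, which is \eqref{eq:v}. In particular, $\{v_k\}$ is bounded.

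The function $A_k$ is a quartic polynomial in $(x,c,y)$ whose coefficients are bounded in $k$. At $(x_k,c_k,y_k)$ its value is $c_k$ and its gradient is $(-c_k^2y_k,0)$, because $c_kg(x_k)=1$. These points are bounded and differ from $(x_{k+1},c_{k+1},y_k)$ by $O(d_{k+1})$. Thus
\[
A_k(Z_{k+1})=c_k+O(d_{k+1}),\qquad\nabla A_k(Z_{k+1})=(-c_k^2y_k,0)+O(d_{k+1}).
\]
Since $H_k(x_{k+1})=h(x_{k+1})=h(x_k)+O(d_{k+1})$, the product rule gives
\begin{align*}
D_{k+1}&=A_k(Z_{k+1})(v_k,0)+h(x_{k+1})\nabla A_k(Z_{k+1})+\nabla G(Z_{k+1})\\
&=\bigl(c_kv_k-w(x_k)y_k+\nabla_x\psi(z_k),\,0\bigr)+O(d_{k+1}).
\end{align*}
By \eqref{eq:v}, this is $O(d_{k+1})$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 3.13]{Liu}}]\label{thm:sub}
Under Assumptions \ref{ass:data}--\ref{ass:par}:
\begin{enumerate}
\item $\sum_k\|z_{k+1}-z_k\|^2<+\infty$, and $P_k$ decreases to a finite limit $P^*$.
\item $\Omega$ is nonempty and compact, and $\dist(Z_k,\Omega)\to0$. Every convergent subsequence of $\{z_k\}$ has a further subsequence along which $Z_k$ converges.
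\item Every $Z^*\in\Omega$ has the form $(z^*,1/g(x^*),y^*,\lambda^*)$ with $z^*=(x^*,u^*,\lambda^*)$ and $y^*\in\partial g(x^*)$. It satisfies $P(Z^*)=P^*$ and $0\in\partial P(Z^*)$.
\item Every cluster point of $\{z_k\}$ is a lifted critical point of \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:touch}, $P_k\ge\Lambda(z_k)$, which is bounded below. So (i) follows from Lemma~\ref{lem:descent}. Part (ii) holds because $\{Z_k\}$ is bounded.

Let $Z_{k+1}\to Z^*=(z^*,c^*,y^*,\bar\lambda^*)$ along a subsequence, and take all limits along it. Since $d_{k+1}\to0$, also $z_k\to z^*$. Hence $x^*\in\mathcal S$, $\bar\lambda^*=\lambda^*$ and $c^*=1/g(x^*)$. Passing to the limit in the subgradient inequality for $y_k$ gives $y^*\in\partial g(x^*)$. By Lemma~\ref{lem:touch}(i), $A_k(Z_{k+1})\to c^*$. So \eqref{eq:value} and the equality case of Fenchel--Young give
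\[
P^*=\lim P_{k+1}=c^*h(x^*)+G(Z^*)=P(Z^*).
\]
As $D_{k+1}\to0$, we obtain $0\in\partial P(Z^*)$. This proves (iii).

In the limit, the $\lambda$- and $u$-blocks of \eqref{eq:G} give $F(x^*)=Mu^*$ and $\nabla f(u^*)=M^\top\lambda^*$. By \eqref{eq:v}, $v_k$ tends to a vector $v^*$ with
\[
c^*v^*-w(x^*)y^*+\nabla F(x^*)^\top\lambda^*=0.
\]
Since $h(x_{k+1})\to h(x^*)$, we have $v^*\in\partial(h+\delta_{\mathcal S})(x^*)$. As $\partial\delta_{\mathcal S}(x^*)$ is a cone, \eqref{eq:sum} yields \eqref{eq:lifted}. Together with (ii), this proves (iv).
\end{proof}

From now on, $\varepsilon_k:=P_k-P^*$. By Lemma~\ref{lem:descent} and Theorem~\ref{thm:sub}, the only hypothesis of Lemma~\ref{lem:seq} left to check is \eqref{eq:step}, and the limit it provides is a lifted critical point.

\subsection{Convergence under the KL property}

\begin{theorem}[{cf.\ \cite[Theorem 3.14]{Liu}}]\label{thm:KL}
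Let Assumptions \ref{ass:data}--\ref{ass:par} hold, and let $P$ have the KL property at every point of $\Omega$. Then $\sum_k\|z_k-z_{k-1}\|<+\infty$, and $\{z_k\}$ converges to a lifted critical point $z^*$ of \eqref{eq:problem}. If $P$ has exponent $\theta\in[0,1)$ at every point of $\Omega$, then $\varepsilon_k$ and $z_k$ obey the rates \textup{(a)--(d)} of Lemma~\ref{lem:seq}.
\end{theorem}

\begin{proof}
Cover $\Omega$ by finitely many KL neighborhoods $U_i$ of its points, with functions $\varphi_i\in\Phi_{\nu_i}$. Put $\nu:=\min_i\nu_i$ and $\varphi:=T\sum_i\varphi_i\in\Phi_\nu$. For large $k$, we have $\varepsilon_k<\nu$, and $Z_k$ lies in some $U_i$. If $\varepsilon_k>0$, then Lemma~\ref{lem:grad} and the fact that $P=P^*$ on $\Omega$ give
\[
\varphi'(\varepsilon_k)d_k\ge\varphi_i'(\varepsilon_k)\|D_k\|\ge1.
\]
This is \eqref{eq:step}. If each $\varphi_i$ is a multiple of $t^{1-\theta}$, so is $\varphi$.
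\end{proof}

\subsection{Convergence under the HVP-EB condition}

\begin{definition}[\cite{Zhu,Liu}]
The \emph{HVP-EB condition} holds with exponent $\theta\in[0,1)$ if there are $\kappa,\eta,\nu>0$ such that $\varepsilon_k^\theta\le\kappa d_k$ whenever $\dist(Z_k,\Omega)<\eta$ and $0<\varepsilon_k<\nu$.
\end{definition}

\begin{theorem}[{cf.\ \cite[Theorem 3.18]{Liu}}]\label{thm:EB}
Let Assumptions \ref{ass:data}--\ref{ass:par} and the HVP-EB condition with exponent $\theta\in[0,1)$ hold. Then $\sum_k\|z_k-z_{k-1}\|<+\infty$, and $\{z_k\}$ converges to a lifted critical point $z^*$ of \eqref{eq:problem}. Moreover, $\varepsilon_k$ and $z_k$ obey the rates \textup{(a)--(d)} of Lemma~\ref{lem:seq}: finite for $\theta=0$, superlinear for $0<\theta<\frac12$, linear for $\theta=\frac12$, and sublinear for $\frac12<\theta<1$.
\end{theorem}

\begin{proof}
Since $\dist(Z_k,\Omega)\to0$ and $\varepsilon_k\to0$, the condition gives \eqref{eq:step} with $\varphi(t)=\kappa t^{1-\theta}/(1-\theta)$.
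\end{proof}

\begin{remark}
In Theorem~\ref{thm:KL}, exponents $\theta<\frac12$ never occur. To see this, take $Z^*\in\Omega$ and obtain $Z^t$ by moving $u^*$ a distance $t>0$ in a fixed direction. The function $P-G$ does not depend on $u$, $G$ is $C^1$, and $0\in\partial P(Z^*)$. Hence $\nabla G(Z^t)-\nabla G(Z^*)\in\partial P(Z^t)$, and so $\dist(0,\partial P(Z^t))=O(t)$. Strong convexity in $u$ and $\nabla_uG(Z^*)=0$ give $P(Z^t)-P^*\ge\frac12(\rho\sigma-L_{\nabla f})t^2$. A KL exponent $\theta$ therefore forces $t^{2\theta}=O(t)$ as $t\downarrow0$, that is, $\theta\ge\frac12$. Similar obstructions appear in \cite[Section 6]{Bento} and \cite[Section 6]{KLa}. The argument does not apply to the HVP-EB condition, which involves only the iterates.
\end{remark}

\section{Conclusions}\label{sec:end}

Each step of BPLADMM produces a smooth function, $H_kA_k+G$, that touches the Lyapunov function from below at the new iterate. With it, descent, the subgradient bound and criticality of cluster points follow from elementary computations. One lemma on sequences then gives convergence and all four rates under either the KL property or the HVP-EB condition. The theorems of \cite{Liu} thereby extend to nonconvex numerators and arbitrary closed constraint sets. As in those theorems, boundedness of the iterates remains an assumption.

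\begin{thebibliography}{99}\small

\bibitem{AB} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009), 5--16.

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods, \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{Bento} G. C. Bento, B. S. Mordukhovich, T. S. Mota and Yu. Nesterov, Convergence of descent optimization algorithms under Polyak--{\L}ojasiewicz--Kurdyka conditions, arXiv:2407.00812.

\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014), 459--494.

\bibitem{BDL} R. I. Bo\c t, M. N. Dao and G. Li, Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs, \emph{Math. Oper. Res.} 47 (2022), 2415--2443.

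\bibitem{BN} R. I. Bo\c t and D.-K. Nguyen, The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates, \emph{Math. Oper. Res.} 45 (2020), 682--712.

\bibitem{Cohen} E. Cohen, N. Hallak and M. Teboulle, A dynamic alternating direction of multipliers for nonconvex minimization with nonlinear functional equality constraints, \emph{J. Optim. Theory Appl.} 193 (2022), 324--353.

\bibitem{DP} D. Drusvyatskiy and C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, \emph{Math. Program.} 178 (2019), 503--558.

\bibitem{EN} L. El Bourkhissi and I. Necoara, Convergence rates for an inexact linearized ADMM for nonsmooth nonconvex optimization with nonlinear equality constraints, arXiv:2503.01060.

\bibitem{KLa} M. Karapetyants and S. C. L\'aszl\'o, Second-order dynamical systems with superlinear convergence rates, arXiv:2611.38130.

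\bibitem{Liu} P. Liu, J. Chen, M. N. Dao, H. Shao and J. Jian, A Bregman proximal linearized ADMM for fractional programming with nonlinear coupling constraints, arXiv:2610.11961.

\bibitem{QP} Y. Qian and S. Pan, A superlinear convergence framework for Kurdyka--{\L}ojasiewicz optimization, arXiv:2210.12449.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\bibitem{Zhou} J. Zhou, N. Zhang and Q. Li, A min-max reformulation and proximal algorithms for a class of structured nonsmooth fractional optimization problems, arXiv:2501.02254.

\bibitem{Zhu} D. Zhu, L. Zhao and S. Zhang, A first-order primal-dual method for nonconvex constrained optimization based on the augmented Lagrangian, \emph{Math. Oper. Res.} (2024), doi:10.1287/moor.2022.1350.

\end{thebibliography}

\end{document}
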